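\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sC}{\mathscr{C}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\aff}{aff}

\title{An Elementary Proof of the Invariance Condition\\ for ReLU Neural Barrier Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barrier certificate proves that a continuous-time system is safe by exhibiting a positively invariant set. For a certificate given by a ReLU network, this set is a union of polyhedra, and its boundary usually has corners. Ren, Xue, Wu and Xue showed that invariance is nevertheless equivalent to one inequality on each $(n-1)$-dimensional piece of the boundary, where $n$ is the state dimension. Their theorem assumes that the vector field is locally Lipschitz, and that the $0$-superlevel set is regular closed and has the zero set of the certificate as its boundary. This paper gives a short, self-contained proof of both directions under the same assumptions, for continuous piecewise linear functions and hence for ReLU networks. The main step replaces the computation of Bouligand and Clarke tangent cones by the choice of one line segment in general position.
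\end{abstract}

\section{Introduction}

A system is called safe when none of its trajectories leads from a given initial set to a given unsafe set. A barrier certificate establishes this without solving the differential equation. It is a function $h$ whose $0$-superlevel set $\cC$ contains the first set, avoids the second, and cannot be left by any trajectory. Only the last requirement, positive invariance, involves the dynamics.

If $h$ is smooth and its gradient does not vanish on $\partial\cC$, invariance is decided by the sign of the Lie derivative of $h$ on $\partial\cC$. A certificate represented by a ReLU network is only a continuous piecewise linear function (CPLF), and a trajectory may reach $\partial\cC$ at a point shared by many linear regions. The usual tool at such points is the tangency theorem of \citet{nagumo}, later found also by \citet{bony} and \citet{brezis}. It yields conditions on facets for convex polyhedra \citep{horvath} and, with piecewise affine dynamics, for polytopes with polytopic obstacles removed \citep{jouret}. A related sufficient test for triangulated boundaries appears in \citet{ameen}. For ReLU certificates, \citet{zhang} derived an exact condition that treats the intersections of linear regions separately.

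Recently, \citet[Theorems 2 and 3]{ren} showed that these intersections need no separate treatment. Suppose that the vector field $\bm f$ is locally Lipschitz, that $\partial\cC=\{h=0\}$, and that $\cC$ is the closure of $\{h>0\}$. Their theorem says that $\cC$ is positively invariant exactly when $\bm w_i^\top\bm f\ge0$ on the part of $\partial\cC$ in each \emph{valid} linear region. Here $\bm w_i$ is the gradient of $h$ in the region, and a region is valid if it meets $\partial\cC$ in dimension $n-1$.

Their proof is the only one of this theorem that we know. It first studies the Bouligand tangent cone of $\cC$, by sorting the regions around a boundary point into five classes and transforming a propositional formula that describes $\cC$ locally. It then obtains the Clarke tangent cone from a limit theorem of nonsmooth analysis, and finally applies the characterization of invariance by Clarke cones. Both of these results are quoted from \citet{clarke}.

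In this paper we prove the same theorem directly. A line in general position misses the zero sets of all regions that are not valid, since these sets have dimension at most $n-2$. So when $h$ first drops to zero along such a line, it does so in a valid region, where its slope can be read off. The contributions are as follows.
\begin{itemize}
\item We prove sufficiency by this observation and the classical estimate for the distance from a trajectory to a closed set. The argument is the same at every point of $\cC$, however many regions meet there.
\item We prove necessity by comparing signs on the two halves of a ball centered at a boundary point in general position.
\end{itemize}
We use no tangent cones and quote no invariance theorem; the distance estimate is proved in full. The criterion itself is due to \citet{ren}, and Remark~\ref{rem:credit} gives the origin of each ingredient.

\section{Preliminaries}

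\subsection{Notation}

We work in $\R^n$, $n\ge1$, with the Euclidean norm $\|\cdot\|$. We write $\Int\cS$, $\overline{\cS}$, $\partial\cS$ and $\aff\cS$ for the interior, closure, boundary and affine hull of a set $\cS$, and $d(\bm x,\cS)$ for the distance from $\bm x$ to $\cS$. The dimension of a convex set is that of its affine hull. The empty set counts as an affine subspace of dimension $-1$. A polyhedron is an intersection of finitely many closed halfspaces. We abbreviate $\{\bm x\in\R^n:h(\bm x)>0\}$ to $\{h>0\}$, and similarly for other relations.

\subsection{ReLU Neural Network}
\label{sec:relu}

A ReLU network with $L$ hidden layers computes
\[
\bm z_0=\bm x,\qquad \bm z_k=\sigma(\bm W_k\bm z_{k-1}+\bm c_k)\quad(1\le k\le L),\qquad h(\bm x)=\bm\omega^\top\bm z_L+c,
\]
where $\sigma(z)=\max\{0,z\}$ acts entrywise. The arguments of $\sigma$ are the pre-activations. An \emph{activation indicator} $\sC$ marks each hidden neuron with $0$ or $1$. Its \emph{activated region} $\cX(\sC)$ consists of the inputs for which the pre-activation is nonnegative at each neuron marked $1$ and nonpositive at each neuron marked $0$.

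Under these sign constraints, $\sigma$ acts at each neuron as the identity or as zero. By induction on the layers, $\cX(\sC)$ is therefore a polyhedron, and on it $h$ equals an affine function $\bm w(\sC)^\top\bm x+b(\sC)$. There are finitely many activated regions, and they cover $\R^n$.

\subsection{Positive Invariance and Barrier Certificate}

Throughout, $\bm f:\R^n\to\R^n$ is locally Lipschitz, and the dynamics are
\begin{equation}
\label{eq:system}
\dot{\bm x}=\bm f(\bm x).
\end{equation}
Solutions need not exist for all time.

\begin{definition}[Positive invariance]
A set $\cS\subset\R^n$ is positively invariant for \eqref{eq:system} if every solution $\bm x:[0,T]\to\R^n$ with $\bm x(0)\in\cS$ has $\bm x(T)\in\cS$.
\end{definition}

A continuous function $h$ is a \emph{barrier certificate} for an initial set $\cS_I$ and an unsafe set $\cS_U$ if $\cC=\{h\ge0\}$ contains $\cS_I$, is disjoint from $\cS_U$, and is positively invariant. We study the last of these conditions.

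\section{General Position and Invariance Conditions}

This section states two propositions on the local shape of $\cC$, one for each direction of the invariance condition, and then the condition itself. All proofs are in the appendix.

A CPLF is a continuous function $h:\R^n\to\R$ such that
\begin{equation}
\label{eq:cplf}
h(\bm x)=\ell_i(\bm x)\triangleq\bm w_i^\top\bm x+b_i\qquad\text{for }\bm x\in\cX_i,\quad i=1,\dots,N,
\end{equation}
where the \emph{linear regions} $\cX_i$ are $n$-dimensional polyhedra covering $\R^n$. We allow them to overlap. Put
\[
\cC=\{h\ge0\},\qquad \cH_i=\{\ell_i=0\},\qquad \cZ_i=\cH_i\cap\cX_i .
\]
Thus $\cZ_i$ is the set of zeros of $h$ in $\cX_i$.

\begin{assumption}
\label{ass}
$\partial\cC=\{h=0\}$ and $\cC=\overline{\{h>0\}}$.
\end{assumption}

Since $\cC$ is closed, the first equality is equivalent to $\Int\cC=\{h>0\}$, and the second then says that $\cC=\overline{\Int\cC}$. So this is Assumption~1 of \citet{ren}, except that we do not need $\Int\cC\neq\emptyset$. It gives $\cZ_i=\partial\cC\cap\cX_i$. It also prevents any $\ell_i$ from vanishing identically, since $h$ has no zeros in $\Int\cC$. Hence each $\cH_i$ is a hyperplane or is empty, and $\dim\cZ_i\le n-1$.

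\begin{definition}[Valid linear region, \citealp{ren}]
\label{def:valid}
An $n$-dimensional region $\cX_i$ is valid if $\cH_i$ meets $\Int\cX_i$ or $\cZ_i$ is a facet of $\cX_i$.
\end{definition}

Under Assumption~\ref{ass} this is a condition on dimension alone (see Appendix~\ref{app:poly}):
\begin{equation}
\label{eq:valid}
\cX_i\text{ is valid}\iff\dim\cZ_i=n-1.
\end{equation}

The first proposition says that a short step stays in $\cC$ if it respects the valid regions at its starting point.

\begin{proposition}
\label{prop:in}
Let $h$ be a CPLF satisfying Assumption~\ref{ass}. Every $\bm p\in\cC$ is the center of an open ball $U$ with the following property. If $\bm p+\bm v\in U$ and
\begin{equation}
\label{eq:direction}
\bm w_i^\top\bm v\ge0\quad\text{for every valid }\cX_i\text{ with }\bm p\in\cZ_i,
\end{equation}
then $\bm p+\bm v\in\cC$.
\end{proposition}

The second says that, at most zeros of $h$ in a valid region, crossing the hyperplane of that region leads out of $\cC$.

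\begin{proposition}
\label{prop:out}
Let $h$ be a CPLF satisfying Assumption~\ref{ass}, and let $\cX_i$ be valid. Every $\bm p$ in a dense subset of $\cZ_i$ is the center of an open ball $U$ such that $h<0$ on $U\cap\{\ell_i<0\}$.
\end{proposition}

Together they give the invariance condition.

\begin{theorem}[{\citealp[Theorem 2]{ren}}]
\label{thm:cplf}
Let $\bm f$ be locally Lipschitz, and let $h$ be a CPLF as in \eqref{eq:cplf} that satisfies Assumption~\ref{ass}. Then $\cC$ is positively invariant for \eqref{eq:system} if and only if
\begin{equation}
\label{eq:condition}
\bm w_i^\top\bm f(\bm x)\ge0\quad\text{for every valid }\cX_i\text{ and every }\bm x\in\partial\cC\cap\cX_i .
\end{equation}
\end{theorem}

In the notation of Section~\ref{sec:relu}, the condition for networks reads as follows.

\begin{theorem}[{\citealp[Theorem 3]{ren}}]
\label{thm:relu}
Let $\bm f$ be locally Lipschitz, and let $h$ be a ReLU network that satisfies Assumption~\ref{ass}. Then $\cC$ is positively invariant for \eqref{eq:system} if and only if
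\[
\bm w(\sC)^\top\bm f(\bm x)\ge0\quad\text{for every }\bm x\in\partial\cC\cap\cX(\sC)
\]
whenever $\cX(\sC)$ is a valid (in particular, $n$-dimensional) linear region.
\end{theorem}

\begin{remark}
The inequality in \eqref{eq:condition} can fail on a region that is not valid, even when $\cC$ is invariant. Take $h(\bm x)=x_2+\sigma(x_2-|x_1|)$ on $\R^2$ and $\bm f=(1,0)^\top$. Then $\cC=\{x_2\ge0\}$ is invariant and Assumption~\ref{ass} holds. The region $\{0\le x_1\le x_2\}$ meets $\partial\cC$ only at the origin, and its gradient $\bm w=(-1,2)^\top$ has $\bm w^\top\bm f<0$. This is why the proof of Proposition~\ref{prop:in} moves a segment away from the zeros of such regions.
\end{remark}

\begin{remark}
The verification algorithm of \citet{ren} also uses the fact that the valid regions cover $\partial\cC$ under Assumption~\ref{ass}. This too follows from Proposition~\ref{prop:in}. If $\bm p\in\cC$ lies in no valid region, then \eqref{eq:direction} holds for all $\bm v$, so $U\subset\cC$ and $\bm p\notin\partial\cC$.
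\end{remark}

\begin{remark}
\label{rem:credit}
Proposition~\ref{prop:in} is a form, without cones, of the inclusion (6) in \citet[Proposition 1]{ren}. That inclusion is the longest step of their argument, and our main simplification is its proof. They too examine flat boundary points, when they compute the Clarke cone; Proposition~\ref{prop:out} does so for both kinds of valid region at once. Lines in general position are a standard device of polyhedral geometry, used for example in the shellings of \citet{bruggesser}. Lemma~\ref{lem:distance} below is a special case of the Nagumo--Bony--Brezis theorem, and its proof is the classical nearest-point argument; see \citet{bony} and \citet{redheffer}.
\end{remark}

\section{Conclusion}

We gave an elementary proof of the invariance condition of \citet{ren} for CPLFs and ReLU networks, under their hypotheses of a locally Lipschitz vector field and Assumption~\ref{ass}. The proof explains why only valid regions matter: the zeros of $h$ in the other regions have codimension at least two, and a slightly shifted segment avoids them.

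\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Background on Polyhedra}
\label{app:poly}

A \emph{face} of a polyhedron $\cP$ is the zero set in $\cP$ of an affine function that is nonnegative on $\cP$. A \emph{facet} is a face of dimension $\dim\cP-1$.

We check \eqref{eq:valid}. If $\cH_i$ meets $\Int\cX_i$, both sides hold. Otherwise $\ell_i$ has constant sign on the convex set $\Int\cX_i$, whose closure is $\cX_i$. Then $\cZ_i$ is a face of $\cX_i$, and it is a facet exactly when its dimension is $n-1$.

\subsection{Auxiliary Lemmas and Proofs}

Both lemmas are standard. We prove them to keep the paper self-contained.

\begin{lemma}
\label{lem:generic}
Let $\cP\subset\R^n$ be convex, and let $A_1,\dots,A_m$ be affine subspaces, none of which contains $\cP$. Then $\cP\setminus\bigcup_jA_j$ is dense in $\cP$.
\end{lemma}

\begin{proof}
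Fix $\bm y\in\cP\setminus A_j$. The segment from any point of $\cP$ to $\bm y$ has at most one point in $A_j$. So $\cP\setminus A_j$ is dense in $\cP$, and it is open in $\cP$. A finite intersection of dense open sets is dense.
\end{proof}

\begin{lemma}
\label{lem:distance}
Let $\cS\subset\R^n$ be closed. Suppose that each $\bm p\in\cS$ satisfies $\bm p+s\bm f(\bm p)\in\cS$ for all sufficiently small $s>0$, where the threshold may depend on $\bm p$. Then $\cS$ is positively invariant for \eqref{eq:system}.
\end{lemma}

\begin{proof}
Let $\bm x:[0,T]\to\R^n$ be a solution with $\bm x(0)\in\cS$, and put $\rho(t)=d(\bm x(t),\cS)$. The points $\bm x(t)$ and their nearest points in $\cS$ all lie in one compact ball. Let $K$ be a Lipschitz constant of $\bm f$ on that ball. Fix $t\in[0,T)$ and a point $\bm p\in\cS$ nearest to $\bm x(t)$. As $s\to0^+$,
\begin{align*}
\rho(t+s)&\le\|\bm x(t+s)-\bm p-s\bm f(\bm p)\|\\
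&\le\|\bm x(t)-\bm p\|+s\|\bm f(\bm x(t))-\bm f(\bm p)\|+o(s)
\le(1+Ks)\rho(t)+o(s).
\end{align*}
Hence the continuous function $u(t)=e^{-(K+1)t}\rho(t)$ satisfies $u(t+s)\le(1-s)u(t)+o(s)$. Suppose that $u(T)>0$. Since $u(0)=0$, there is a last time $t<T$ with $u(t)=u(T)/2$. Then $u(t+s)>u(t)>0$ for $0<s\le T-t$, which contradicts the estimate. So $u(T)=0$, that is, $\bm x(T)\in\cS$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:in}}

\begin{proof}
The finitely many sets $\cZ_i$ are closed, so some open ball $U$ centered at $\bm p$ meets only those $\cZ_i$ that contain $\bm p$. Suppose that $\bm v$ satisfies \eqref{eq:direction} and $\bm p+\bm v\in U$, but $h(\bm p+\bm v)<0$. The open set
\[
V=\{\bm q\in U:\ \bm q+\bm v\in U,\ \ h(\bm q)>0>h(\bm q+\bm v)\}
\]
is nonempty, because $\bm p$ is a limit of points where $h>0$. If $\cX_j$ is not valid, then $\dim\cZ_j\le n-2$ by \eqref{eq:valid}, so $\aff\cZ_j+\R\bm v$ is a proper affine subspace of $\R^n$. By Lemma~\ref{lem:generic}, some $\bm q\in V$ lies in none of these subspaces. The line $\bm q+\R\bm v$ then meets $\cZ_j$ only if $\cX_j$ is valid.

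Let $s\in(0,1)$ be the first zero of $t\mapsto h(\bm q+t\bm v)$ in $[0,1]$. One of the finitely many regions, say $\cX_i$, contains $\bm q+t\bm v$ for values $t\in(0,s)$ arbitrarily close to $s$. Being closed, it also contains $\bm q+s\bm v$, and so $\bm q+s\bm v\in\cZ_i\cap U$. Thus $\cX_i$ is valid by the choice of $\bm q$, and $\bm p\in\cZ_i$ by the choice of $U$. But for any of these values of $t$,
\[
(s-t)\,\bm w_i^\top\bm v=h(\bm q+s\bm v)-h(\bm q+t\bm v)<0,
\]
which contradicts \eqref{eq:direction}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:out}}

\begin{proof}
By \eqref{eq:valid}, $\aff\cZ_i=\cH_i$, so no $\cH_j\neq\cH_i$ contains $\cZ_i$. By Lemma~\ref{lem:generic}, the points of $\cZ_i$ that lie on no such $\cH_j$ are dense in $\cZ_i$. Let $\bm p$ be one of them, and let $U$ be an open ball centered at $\bm p$ that misses every $\cH_j\neq\cH_i$. All zeros of $h$ in $U$ then lie on $\cH_i$. Hence $h$ has a constant nonzero sign on each of the half-balls
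\[
U^-=U\cap\{\ell_i<0\},\qquad U^+=U\cap\{\ell_i>0\}.
\]

Suppose that $h>0$ on $U^-$. Since $\bm p\in\partial\cC$, the open set $U\cap\{h<0\}$ is nonempty. It misses $U^-$ and cannot lie in the hyperplane $\cH_i$, so $h<0$ on $U^+$. Thus $h$ and $\ell_i$ have opposite signs throughout $U\setminus\cH_i$. But they are equal on $\cX_i$, and the $n$-dimensional convex set $\cX_i\ni\bm p$ meets $U\setminus\cH_i$ by Lemma~\ref{lem:generic}. This contradiction shows that $h<0$ on $U^-$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cplf}}

\begin{proof}
Recall that $\partial\cC\cap\cX_i=\cZ_i$.

``$\Leftarrow$'': Assume \eqref{eq:condition} and let $\bm p\in\cC$. For every $s>0$, the vector $\bm v=s\bm f(\bm p)$ satisfies \eqref{eq:direction}. Proposition~\ref{prop:in} gives $\bm p+s\bm f(\bm p)\in\cC$ for all small $s>0$. By Lemma~\ref{lem:distance}, $\cC$ is positively invariant.

``$\Rightarrow$'': Assume that $\cC$ is positively invariant. Let $\cX_i$ be valid, and take $\bm p$ and $U$ as in Proposition~\ref{prop:out}. For small $t>0$, the solution with $\bm x(0)=\bm p$ lies in $U\cap\cC$, so $\ell_i(\bm x(t))\ge0=\ell_i(\bm p)$. Differentiating at $t=0$ gives $\bm w_i^\top\bm f(\bm p)\ge0$. Such points $\bm p$ are dense in $\cZ_i$ and $\bm f$ is continuous, so \eqref{eq:condition} follows.
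\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}

\begin{proof}
Each activated region of dimension less than $n$ lies in a proper affine subspace. By Lemma~\ref{lem:generic}, the union of the $n$-dimensional activated regions is dense in $\R^n$. It is also closed, so it equals $\R^n$. These regions therefore represent $h$ in the form \eqref{eq:cplf}, and Theorem~\ref{thm:cplf} applies.
\end{proof}

\end{document}
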